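# A Symmetry Proof of Shuffle Privacy for Byzantine-Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—The privacy of the Byzantine-robust federated learning scheme of Ma *et al.* rests on one theorem: a single execution of shuffled ternary randomized response among $n$ honest workers is $(\epsilon,\delta)$-differentially private at an explicit noise rate. The simplest earlier proof known to us computes a ratio of multinomial probabilities and controls it with two Chernoff bounds and a union bound. In this article, we give a self-contained proof that consists of one symmetry identity and one application of Markov's inequality, and computes no likelihood ratio. For $\epsilon\le 1$, it shows that any noise rate $\gamma<1$ with $\gamma\ge 30\log(2/\delta)/((n-1)\epsilon^2)$ suffices. This contains the original theorem, which has the constant 42 and a second condition on $\gamma$.

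**Index Terms**—Federated learning, differential privacy, shuffle model, randomized response

## 1 Introduction

In federated learning, many workers train a common model while their data stay on their own devices. Two risks remain. The messages of an honest worker can expose its data, and the messages of a Byzantine worker can corrupt the model.

Ma *et al.* [1] treat both risks in a scheme called DPBFL. Workers send only signs, which limits the influence of each of them. Every sign is replaced by uniform noise with probability $\gamma$, and the messages are shuffled before the server sees them. The main privacy theorem [1, Theorem 1] states that, for $\epsilon,\delta\in(0,1)$, this shuffle protocol for summation (SPS) is $(\epsilon,\delta)$-differentially private when

$$\gamma=\max\left\{\frac{42\log(2/\delta)}{(n-1)\epsilon^2},\ \frac{81}{(n-1)\epsilon}\right\}<1. \tag{1}$$

The usual proof computes the output distributions on two neighboring datasets and compares them point by point. We instead let a fair coin choose between the two datasets. The protected worker then behaves exactly like the workers whose noise falls on one of its two possible inputs, so its coin can be replaced by the average of all these coins. Our contributions are the following:

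- We prove [1, Theorem 1] at full strength by this symmetry argument. Appendix A contains the whole proof and invokes no result about shuffling.
- The same proof lowers 42 to 30 and removes the second term of (1).
- As an independent supplement, we give a short derivation of the convergence recursion of [1, Theorem 5], for a smooth strongly convex regularizer, ternary messages, a bounded step size and an explicit choice of its unspecified constants. We also show that these constants cannot be arbitrary.

### 1.1 Related Work

Privacy amplification by shuffling was established by Erlingsson *et al.* [2] and Cheu *et al.* [3]. Balle *et al.* [4, Theorem 3.1] analyzed randomized response on $K$ symbols, and (1) is the case $K=3$ of their bound. Theirs is the simplest earlier proof of the theorem that we know. From it we take the idea of conditioning on which workers send noise, the "privacy blanket".

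Feldman *et al.* [5] observed that the other workers act as "clones" of the two possible inputs of the protected worker. Our restriction to the noise on two symbols is an instance of their idea. More recent studies pursue optimal numerical bounds [6] and sharp asymptotics [7], [8].

Averaging over positions also has precedents. The closest is the general method of [4, Section 5], which bounds $\delta$ through the expected positive part of a sum of independent variables. Relatedly, when all other workers hold the same input, the likelihood ratio is an empirical mean; see Girgis *et al.* [9] and [8, Lemma 4.1]. Our identity is an expectation form of this phenomenon. Equating the correlations of a symmetric function with its coordinates, and cutting a linear form at a threshold, are standard in the analysis of Boolean functions [10]. The tail estimate is Hoeffding's argument [11]. What we add is an arrangement of these ideas in which the averaging needs no calculation and yields the privacy inequality directly.

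### 1.2 Organization

Section 2 recalls the background, and Section 3 fixes the protocol and the privacy notion. Section 4 explains the argument and states the results. Section 5 compares the proofs, and Section 6 concludes. The proofs follow in the appendices.

## 2 Preliminaries

This section recalls the two components of DPBFL. All logarithms are natural.

### 2.1 Byzantine-Robust Federated Learning

This subsection is needed only for the convergence analysis. Suppose that a set $\mathcal H$ of $r$ workers is honest and the other $bn=n-r$ workers are Byzantine. Following Li *et al.* [12], the training objective is

$$f_0(\omega_0)+\sum_{i\in\mathcal H}\big(f_i(\omega_i)+\lambda\|\omega_0-\omega_i\|_1\big). \tag{2}$$

Here $\omega_0,\omega_i\in\mathbb R^d$ are the models of the server and of worker $i$, $f_i$ is the expected local loss, $f_0$ is a regularizer, and $\lambda>0$. We write $\omega_0^*$ for the server's component of a minimizer.

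### 2.2 Shuffle Model

A shuffle protocol has a local randomizer $\mathcal R$ run by each worker, a shuffler $\mathcal S$ that permutes the messages uniformly, and an analyzer $\mathcal A$. The shuffled sequence is a uniformly random arrangement of the histogram $Y$ of the messages. Hence everything the server sees can be generated from $Y$.

## 3 System Model and Security Model

This section specifies the protocol of [1] and the guarantee to be proved.

### 3.1 System Model

In the SPS protocol $\mathcal P_{n,\gamma}=(\mathcal R,\mathcal S,\mathcal A)$, worker $i$ holds $x_i\in\{-1,0,1\}$, and the workers use independent randomness.

- **Local Randomizer $\mathcal R$:** Worker $i$ draws $g_i\sim\mathrm{Ber}(\gamma)$. It sends $y_i=x_i$ if $g_i=0$, and a uniform element $y_i$ of $\{-1,0,1\}$ if $g_i=1$.
- **Shuffler $\mathcal S$:** The messages are permuted uniformly.
- **Analyzer $\mathcal A$:** The server computes $z=\frac1{1-\gamma}\sum_i y_i$, an unbiased estimate of $\sum_i x_i$.

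Iteration $k+1$ of DPBFL applies SPS coordinatewise to $x_i=\mathsf{sign}(\omega_0^k-\omega_i^k)$, except that Byzantine workers choose their own messages. With step size $\alpha$, the server then sets

$$\omega_0^{k+1}=\omega_0^k-\alpha\big(\nabla f_0(\omega_0^k)+\lambda z\big). \tag{3}$$

### 3.2 Security Model

**Definition 1.** *(Differential Privacy [13]) $\mathcal P_{n,\gamma}$ is $(\epsilon,\delta)$-differentially private if, for all $\mathcal D,\mathcal D'\in\{-1,0,1\}^n$ that differ in one entry and every set $T$ of histograms,*

$$\mathbb P_{\mathcal D}[Y\in T]\le e^\epsilon\,\mathbb P_{\mathcal D'}[Y\in T]+\delta .$$

By post-processing, the same inequality then holds for the shuffled sequence and for $z$. As in [1, Theorem 1], the guarantee concerns one execution of SPS by $n$ honest workers. Releasing several coordinates or iterations requires composition, which we do not study.

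## 4 Security Analysis

We state the results here and prove them in the appendices.

*Privacy Analysis.* Suppose that the server must decide whether worker $n$ holds $u$ or $v$, and let a fair coin make this choice. About $2\gamma n/3$ other workers send noise that equals $u$ or $v$, and each such message is a fair coin too. The histogram treats all these coins alike. Any test performed by the server therefore correlates with the coin of worker $n$ exactly as much as with the average coin, and that average is rarely far from zero.

**Theorem 1.** *Let $n\ge2$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. If*

$$\frac{30\log(2/\delta)}{(n-1)\epsilon^2}\le\gamma<1,$$

*then $\mathcal P_{n,\gamma}$ is $(\epsilon,\delta)$-differentially private.*

Since $42\ge30$, the theorem of Ma *et al.* is a special case.

**Corollary 1.** *([1, Theorem 1]) For $n\ge2$, $\epsilon,\delta\in(0,1)$ and $\gamma$ as in (1), $\mathcal P_{n,\gamma}$ is $(\epsilon,\delta)$-differentially private.*

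Theorem 1 also gives [1, Corollary 1] without its restriction $\delta<2e^{-27/14}$.

*Convergence Analysis.* This part is independent of the privacy proof and uses the setting of Section 2.1.

**Assumption 1.** *The regularizer $f_0$ is $\mu_0$-strongly convex with an $L_0$-Lipschitz gradient. Every message, honest or Byzantine, lies in $\{-1,0,1\}^d$.*

**Theorem 2.** *Under Assumption 1, for $0<\alpha\le 2/(\mu_0+L_0)$ and any $\bar\xi>0$, every execution of (3) satisfies*

$$\|\omega_0^{k+1}-\omega_0^*\|^2\le(1-\eta\alpha)\|\omega_0^k-\omega_0^*\|^2+\alpha^2\Delta_1+\frac{\alpha\Delta_1}{\bar\xi}, \tag{4}$$

*where*

$$\eta=\frac{2\mu_0L_0}{\mu_0+L_0}-\bar\xi,\qquad \Delta_1=\frac{2\lambda^2d}{(1-\gamma)^2}(4r^2+b^2n^2)+8\lambda^2r^2d .$$

The recursion in [1, Theorem 5] is the expectation of (4) with the last term replaced by $\Delta_2=198\alpha\lambda^2d\log(1/\delta)/(\xi\epsilon^2)$. Its printed statement specifies neither $\xi$ nor $\bar\xi$. Under the hypotheses of Theorem 2, that recursion follows whenever

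$$0<\xi\le \frac{198\lambda^2d\,\bar\xi\log(1/\delta)}{\epsilon^2\Delta_1}.$$

We do not claim it for arbitrary $\xi$. Appendix B gives an example in which, for fixed $\eta>0$, $\epsilon$ and $\delta$, it can hold for all small step sizes only if $\xi=O(n^{-2})$.

## 5 Comparison With Earlier Proofs

Table 1 lists the steps of three privacy proofs. The online appendix of [1] was not available to us, so our baseline is the proof of the same statement in [4].

**TABLE 1. Steps in the Privacy Proofs**

| | Blanket [4, Theorem 3.1] | Clones [5] | Appendix A |
|---|---|---|---|
| Setup | Enlarged server view | Post-processing from a pair of counts | Conditioning on the set of coins |
| Point probabilities | Ratio of multinomial probabilities | Ratio of binomial probabilities | None |
| Route to Definition 1 | Tail of the privacy loss | Tail of the privacy loss | Direct |
| Quantities needing a tail bound | Two counts | Number of clones and their split | One mean |
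| Union bound | Yes | Yes | No |

The blanket proof arrives at a ratio $(A+1)/B$ of binomial counts. It bounds the numerator from above and the denominator from below with two different Chernoff inequalities. Absorbing the extra 1, which is the protected worker's message, produces the second term of (1). In our proof that message is one of the coins, so neither the ratio nor the offset appears. The random number of coins needs no tail bound either, because its generating function is exact.

The general method of [4, Section 5] also avoids the ratio of counts. It first represents the hockey-stick divergence through privacy amplification variables, and then estimates an expected positive part with Hoeffding's or Bennett's inequality. For SPS, lines (5) and (6) below replace that representation. Both that method and [5] cover general local randomizers, so our claim of simplicity concerns only randomized response.

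## 6 Conclusion

We have reproved the privacy theorem for one execution of SPS under a weaker condition on the noise rate. Once the protected input is drawn by a fair coin, the theorem reduces to the symmetry of the histogram and a one-sided tail bound for a mean of fair signs.

## Appendix A: Proof of Theorem 1

By relabeling the workers, assume that $\mathcal D$ and $\mathcal D'$ differ at worker $n$, who holds $u$ in $\mathcal D$ and $v\ne u$ in $\mathcal D'$. Fix a set $T$ of histograms, and let $F$ be the indicator of $Y\in T$. When $g_n=1$, the law of $Y$ does not depend on $x_n$. It therefore suffices to condition on $g_n=0$ throughout and prove $P\le e^\epsilon Q+\delta$, where $P$ and $Q$ are the resulting probabilities of $Y\in T$ under $\mathcal D$ and $\mathcal D'$.

*Symmetry.* Draw $x_n$ from $\{u,v\}$ by an independent fair coin, and put

$$C=\{n\}\cup\{i<n:\ g_i=1,\ y_i\in\{u,v\}\}.$$

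Each $i<n$ belongs to $C$ independently with probability $q=2\gamma/3$. For $i\in C$, let $\sigma_i=1$ if $y_i=u$ and $\sigma_i=-1$ if $y_i=v$. Let $\bar\sigma$ be the mean of these $|C|$ signs.

Given $C$ and the messages of the workers outside $C$, the signs are independent and fair, and $F$ is a symmetric function of them. So $\sigma_iF$ has the same conditional expectation for every $i\in C$. Averaging over $i\in C$ and removing the conditioning gives

$$\mathbb E[\sigma_nF]=\mathbb E[\bar\sigma F]. \tag{5}$$

Put $\tau=\epsilon/3$. Since $\bar\sigma\le1$ and $F\in\{0,1\}$,

$$\frac{(1-\tau)P-(1+\tau)Q}{2}=\mathbb E[(\sigma_n-\tau)F]=\mathbb E[(\bar\sigma-\tau)F]\le(1-\tau)\,\mathbb P[\bar\sigma>\tau]. \tag{6}$$

As $\frac{1+\tau}{1-\tau}=1+\frac{2\epsilon}{3-\epsilon}\le1+\epsilon\le e^\epsilon$, we obtain

$$P\le e^\epsilon Q+2\,\mathbb P[\bar\sigma>\tau].$$

*Tail.* Apply Markov's inequality to $\exp(\tau\sum_{i\in C}\sigma_i)$ and use $\cosh\tau\le e^{\tau^2/2}$:

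$$\mathbb P[\bar\sigma>\tau\mid C]\le\big(e^{-\tau^2}\cosh\tau\big)^{|C|}\le\rho^{|C|},\qquad \rho:=e^{-\epsilon^2/18}\le\frac1{1+\epsilon^2/18}\le1-\frac{\epsilon^2}{20}.$$

Averaging over $C$,

$$\mathbb P[\bar\sigma>\tau]\le\rho\,(1-q+q\rho)^{n-1}\le\Big(1-\frac{\gamma\epsilon^2}{30}\Big)^{n-1}\le e^{-(n-1)\gamma\epsilon^2/30}\le\frac\delta2 .$$

Hence $P\le e^\epsilon Q+\delta$. ∎

*Remark.* The alphabet size enters only through $q$. For $K\ge2$ symbols we have $q=2\gamma/K$, and the same proof works with $10K$ in place of 30. This also recovers [4, Theorem 3.1], whose constant is $14K$.

## Appendix B: Proof of Theorem 2

Put

$$a=\omega_0^k-\omega_0^*,\qquad G=\nabla f_0(\omega_0^k)-\nabla f_0(\omega_0^*),\qquad w=\nabla f_0(\omega_0^*)+\lambda z,$$

so that $\omega_0^{k+1}-\omega_0^*=a-\alpha G-\alpha w$.

Optimality of $\omega_0^*$ in (2) gives $\|\nabla f_0(\omega_0^*)\|_\infty\le\lambda r$. Since the messages are ternary, $\|z\|_\infty\le(r+bn)/(1-\gamma)$. Therefore

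$$\|w\|^2\le\frac{\lambda^2d\,(2r+bn)^2}{(1-\gamma)^2}\le\Delta_1 .$$

Let $\kappa=2\mu_0L_0/(\mu_0+L_0)$. For a $\mu_0$-strongly convex function with an $L_0$-Lipschitz gradient, [14, Theorem 2.1.12] states that

$$\langle G,a\rangle\ge\frac\kappa2\|a\|^2+\frac{\|G\|^2}{\mu_0+L_0}.$$

For $\alpha\le2/(\mu_0+L_0)$, expanding the square thus gives $\|a-\alpha G\|^2\le(1-\kappa\alpha)\|a\|^2\le\|a\|^2$. Consequently,

$$\|a-\alpha G-\alpha w\|^2\le(1-\kappa\alpha)\|a\|^2+2\alpha\|a\|\|w\|+\alpha^2\|w\|^2 .$$

The inequality $2\|a\|\|w\|\le\bar\xi\|a\|^2+\|w\|^2/\bar\xi$ now yields (4). ∎

*The restriction on $\xi$.* Take $d=\lambda=1$, $b=0$ and $f_i(\omega)=\omega^2/2$ for all $i\ge0$, so that $\omega_0^*=0$. Start from $\omega_0^0=n$ and $\omega_i^0=2n$ for $i\ge1$. Every true sign is $-1$, so $\mathbb E z=-n$ and $\mathbb E\,\omega_0^1=n$. By Jensen's inequality, $\mathbb E|\omega_0^1|^2\ge n^2$. The recursion with $\Delta_2$ would then imply

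$$\eta n^2\le\alpha\Delta_1+\frac{198\log(1/\delta)}{\xi\epsilon^2}.$$

If $\eta>0$, letting $\alpha\to0$ forces $\xi\le198\log(1/\delta)/(\eta\epsilon^2n^2)$.
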